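# Angluin's $L^*$ Cannot Always Follow a Pattern Rule Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yellin and Weiss extract a grammar from a recurrent network by running $L^*$ on it and explaining the resulting automata by a *pattern rule set* (PRS). Their guarantee requires $L^*$ to output automata that the PRS generates. We show that this can be impossible for every teacher, even when the target is a deterministic linear PRS language and all queries are answered exactly.

Call a hypothesis *sound* if it accepts only words of the target, as every generated automaton does. We give a PRS with three rules for which no nonempty hypothesis is sound. We then show that soundness can force the observation table to contain an entire Turing machine computation. Consequently, it is $\Pi^0_2$-complete to decide whether the sound hypotheses cover the language of a given linear PRS. For one fixed PRS, no computable function of $|z|$ bounds the size of the smallest sound hypothesis accepting a word $z$, when there is one. This size is at most linear for Dyck languages, and exponential in the worst case for well-matched visibly pushdown languages. The lower bounds hold for all closed and consistent tables with prefix-closed rows and suffix-closed columns.

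## 1 Introduction

The $L^*$ algorithm [3] learns a deterministic finite automaton (DFA) from queries. On a non-regular target it keeps producing new hypotheses. Weiss, Goldberg and Yahav [12] ran it on recurrent neural networks (RNNs) trained on balanced parentheses, and saw each hypothesis add one level of nesting.

Yellin and Weiss [14] turned this observation into a method for extracting context-free grammars. A pattern rule set grows a DFA by attaching small automata to it, one at a time, and their inference algorithm recovers the rules from such a sequence. That $L^*$ supplies such a sequence is an assumption, which their experiments often bear out. They report three kinds of departure from it: incorrect patterns, simultaneous rule applications, and slow initiation. They treat each with a heuristic.

**Goal of this paper.** We ask how far this assumption can be replaced by a theorem. We remove every source of error except $L^*$ itself. The target is a PRS language, membership queries are answered exactly, and the teacher may choose counterexamples as helpfully as it likes. We may also discard any hypotheses that we regard as noise.

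**Our approach.** A DFA generated by a PRS accepts only words in the language of that PRS. So it suffices to ask when a hypothesis can be *sound*, that is, contained in the target. To be sound, $L^*$ must separate certain states, which it does by adding columns to its table. But each column is tested against every row. A column added for one pair of states can therefore expose another pair, which must be separated in turn. We first make this process endless, and then make it compute.

**Contributions.**

- A PRS with three rules for which every nonempty hypothesis contains an incorrect self-loop (Theorem 1).
- A conversion of Turing machines to deterministic linear PRSs, under which a sound hypothesis contains a computation entirely or not at all (Theorem 2). It yields undecidability. It also excludes computable bounds on slow initiation and on the number of simultaneous rule applications.
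- Upper bounds that locate the obstruction. A sound hypothesis accepting $z$ needs at most $|z|+2$ states for a Dyck language (Theorem 3). For well-matched visibly pushdown languages the worst case is $2^{\Theta(|z|)}$ (Theorem 4).

To our knowledge, no lower bound on sound hypotheses for PRS languages was previously known. Our bounds concern Angluin's observation tables. We make no claim about learners that use other data structures.

Section 2 fixes notation, and Section 3 gives the small example. Section 4 converts a machine to a PRS, and Section 5 derives the lower bounds. Section 6 gives the upper bounds. Sections 7 and 8 discuss earlier work and open questions. The longer proofs are in Appendices A–D.

## 2 Definitions and Notations

### 2.1 Observation Tables

The *residual* of $L\subseteq\Sigma^*$ by a word $u$ is $u^{-1}L=\{w\mid uw\in L\}$.

**Definition 1 (Tables and Hypotheses [3]).** A *table* for $L$ is a pair $(S,E)$ of finite sets of words containing $\varepsilon$, with $S$ prefix-closed and $E$ suffix-closed. Put $\bar S=S\cup S\Sigma$, and for any word $u$ put $\mathrm{row}(u)=u^{-1}L\cap E$.

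The table is *closed* if every word of $\bar S$ has the same row as some word of $S$. It is *consistent* if $\mathrm{row}(s)=\mathrm{row}(s')$ implies $\mathrm{row}(s\sigma)=\mathrm{row}(s'\sigma)$ for all $s,s'\in S$ and $\sigma\in\Sigma$.

A closed and consistent table defines a DFA $H$, its *hypothesis*. The states are the rows of words of $S$. The initial state is $\mathrm{row}(\varepsilon)$, the transitions are $\mathrm{row}(s)\xrightarrow{\sigma}\mathrm{row}(s\sigma)$, and a state accepts if it contains $\varepsilon$.

Write $H(t)$ for the language that $H$ accepts after reading $t$. Angluin [3] shows that each $t\in\bar S$ leads to the state $\mathrm{row}(t)$, and that

$$H(t)\cap E=\mathrm{row}(t)\qquad(t\in\bar S).\tag{1}$$

A *run* of $L^*$ starts from $S=E=\{\varepsilon\}$ and repeats three kinds of step.

- If the table is not closed, it adds to $S$ a shortest word of $S\Sigma$ with a new row.
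- If the table is not consistent, it adds to $E$ a word $\sigma e$, with $e\in E$, that separates two words of $S$ with equal rows.
- Otherwise it outputs the hypothesis, receives a counterexample from the teacher, and adds all prefixes of the counterexample to $S$.

On a regular target every run is finite [3]. Our lower bounds hold for the hypotheses of *all* closed and consistent tables. They therefore cover every teacher, every way of breaking ties, and the variant that adds the suffixes of counterexamples to $E$ [7].

**Definition 2 (Soundness).** A hypothesis $H$ for $L$ is *sound* if $L(H)\subseteq L$, and *nonempty* if $L(H)\ne\emptyset$. For $z\in L$, let $\kappa_L(z)$ be the least number of states of a sound hypothesis accepting $z$, or $\infty$ if there is none.

### 2.2 Linear Pattern Rule Sets

We recall the part of [14] that our constructions use. A *non-circular pattern* is a partial DFA with one exit state, in which no transition enters the initial state or leaves the exit state. The composite $p^1\circ p^2$ identifies the exit of $p^1$ with the initial state of $p^2$. This is its *join state*.

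A rule $\bot\twoheadrightarrow p$ starts a DFA as a copy of $p$. A serial rule, which we abbreviate to $p^1\circ p^2\twoheadrightarrow_s p^3$, attaches a fresh copy of $p^3$ at the join state of an earlier copy of $p^1\circ p^2$, provided that the result is deterministic. The exit of the new copy receives the transitions with which that copy of $p^2$ begins. The language $L(\mathbf P)$ of a PRS $\mathbf P$ is the union of the languages of the DFAs it generates.

A *tile* is a finite, nonempty, prefix-free set of nonempty words. We identify it with the non-circular pattern given by its minimal partial DFA.

**Definition 3 (Linear PRS).** A *linear PRS* is specified by disjoint alphabets $O$ and $\Gamma$ of *opening* and *closing* letters, a root $o_1\in O$, a relation $\to$ on $O$, and a tile $Y_o$ over $\Gamma$ for each $o\in O$. Its composite patterns are $p_o=o\circ Y_o$. Its rules are $\bot\twoheadrightarrow p_{o_1}$, and $p_o\twoheadrightarrow_s p_{o'}$ whenever $o\to o'$.

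A *stack* is a nonempty word $\alpha=o_1o_2\cdots o_k$ that starts at the root and satisfies $o_i\to o_{i+1}$ for all $i<k$. Its set of *closing words* is $C(\alpha)=Y_{o_k}\cdots Y_{o_1}$.

The composite patterns begin with distinct letters, none of them in $\Gamma$. So each rule can be applied once to each copy of its left-hand side, whichever other rules have been applied. The copies in a generated DFA are thus named by stacks, and one rule application adds one stack. The generated DFAs correspond to the finite, nonempty, prefix-closed sets $W$ of stacks, and they accept the languages

$$K(W)=\bigcup_{\alpha\in W}\alpha\,C(\alpha).$$

The language $L(\mathbf P)$ is the same union taken over all stacks. It is linear and deterministic context-free: a pushdown automaton stores the opening letters and removes one after reading a word of its tile. Each $z\in L(\mathbf P)$ is accepted by a generated DFA with $O(|z|)$ states.

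## 3 A Rule Set That $L^*$ Never Follows

Take opening letters $A,B$ and closing letters $a,b$. Let $A$ be the root, let $A\to B$ and $B\to A$, and put

$$Y_A=\{a,\,ba\},\qquad Y_B=\{b,\,ab\}.$$

This PRS has three rules. Its language $L_\star$ is the language of alternating delimiters ($L_{12}$ in [14]), except that each closing delimiter may be preceded by one of the other kind.

**Theorem 1.** *Every nonempty hypothesis for $L_\star$ has a self-loop on a closing letter, through which it accepts infinitely many words outside $L_\star$. Hence no hypothesis is equivalent to a DFA generated by any PRS with language $L_\star$.*

*Proof.* Let $\alpha_n$ be the stack of length $n$. Let $y_n=a$ for odd $n$ and $y_n=b$ for even $n$. Put $C_0=C'_0=\{\varepsilon\}$, and for $n\ge1$ put $C_n=C(\alpha_n)$ and $C'_n=y_nC_{n-1}$. Then

$$C_n=C'_n\cup y_{n+1}C'_n\quad\text{and}\quad y_{n+1}C'_n\subseteq C_{n+1}\qquad(n\ge1).\tag{2}$$

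A nonempty prefix $t$ of a word of $L_\star$ either equals some $\alpha_n$ or has residual $C_n$ or $C'_n$. Call $n$ its *level*. If $n\ge1$, then $t$ begins with $\alpha_n$. The residual of $t$ contains $C'_n$. Each word of this residual has a suffix in $C'_n$, and a proper suffix in $C'_m$ for every $m<n$.

Fix a closed and consistent table. Words with equal nonempty rows have equal levels. Indeed, if $t$ has a higher level than $s$, a shortest word of $\mathrm{row}(t)$ has a proper suffix in $\mathrm{row}(s)$. Also, a nonempty row of a word $t\neq\varepsilon$ contains a word of $\{a,b\}^*$, so it differs from $\mathrm{row}(\varepsilon)$.

Every word of $L_\star$ has length at least two and ends in $a$. If $a\notin E$, then all words of length at most one have the empty row, and the hypothesis is empty. Otherwise there is a largest $N\ge1$ with $E\cap C_N\ne\emptyset$, and $\alpha_1,\dots,\alpha_N$ have nonempty rows.

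These stacks all lie in $S$, by induction. For if $\alpha_n\in\bar S$, closedness gives a word of level $n$ in $S$, and that word begins with $\alpha_n$.

By (2), every word of $\alpha_N^{-1}L_\star$ outside $C'_N$ has a suffix in $C_{N+1}$, so it is not in $E$. Therefore

$$\mathrm{row}(\alpha_N)=C'_N\cap E=\mathrm{row}(\alpha_Ny_{N+1}).$$

This gives a self-loop on $y_{N+1}$. For $e\in\mathrm{row}(\alpha_N)$, the hypothesis accepts $\alpha_Ny_{N+1}^ke$ for all $k$, by (1). For $k\ge2$ this word is not in $L_\star$. ∎

The voting scheme of [14] is motivated by incorrect patterns seldom recurring. Here an incorrect loop occurs in every nonempty hypothesis.

Discarding hypotheses does not restore an increasing sequence either. Suppose that each word is misclassified only finitely often during a run, as happens when the teacher returns shortest counterexamples. An infinite subsequence with increasing languages would then consist of sound hypotheses, almost all nonempty. For $L_\star$ there is no such subsequence.

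## 4 Converting a Machine to a PRS

### 4.1 Rewriting Machines

We use machines that change or insert one letter per step.

**Definition 4 (Rewriting Machine).** A *rewriting machine* has a finite alphabet $\Delta$ with two distinguished letters $\Box$ and $g$, and a regular set of *configurations* contained in $\triangleright\Delta^*\triangleleft$. It has finitely many instructions $xay\to xby$, where $a\ne b$ are in $\Delta$ and $x,y\in\Delta\cup\{\triangleright,\triangleleft\}$. A *step* from a configuration is either

- a *substitution* $uav\vdash ubv$, obtained by applying an instruction, or
- an *insertion* $\triangleright gv\vdash\triangleright\Box gv$.

We require two properties.

- **(M1)** Each configuration has at most one step, and this step leads to a configuration. At least one step exists.
- **(M2)** A configuration contains $g$ at most once. In a substitution, neither $u$ nor $v$ contains $g$.

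The *orbit* of a configuration $c$ is the set of configurations reachable from $c$, including $c$ itself.

**Lemma 1.** *From a Turing machine $\varphi$ with binary inputs one can compute a rewriting machine, and from each input $x$ a configuration $c_x$ of length $|x|+5$ that has a substitution step, such that:*

1. *If $\varphi$ halts on $x$ after $\tau$ steps, the orbit of $c_x$ is finite and has more than $\tau$ elements.*
2. *If $\varphi$ does not halt on $x$, the orbit of $c_x$ is infinite.*
3. *If $\varphi$ halts on every input, every configuration has a finite orbit.*

The proof is in Appendix C.

### 4.2 The Rule Set

Fix a rewriting machine $M$. The closing alphabet $\Gamma$ consists of $\triangleright$, $\triangleleft$, and two letters $a^0,a^1$ for each $a\in\Delta$. A *copy* of a configuration is obtained by giving each of its letters from $\Delta$ a superscript.

Let $[a]$ be the tile $\{a^0,a^1\}$, and let $[\triangleright]=\{\triangleright\}$ and $[\triangleleft]=\{\triangleleft\}$. For a word $u$, let $[u]$ be the corresponding sequence of tiles. Each step has four *codes*, which are sequences of tiles indexed by $i,j\in\{0,1\}$:

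$$\begin{array}{ll}
{[u]}\ \{a^i,b^j\}\ [v] & \text{for } uav\vdash ubv,\\[2pt]
\{\triangleright g^i,\ \triangleright\Box^jg^0,\ \triangleright\Box^jg^1\}\ [v] & \text{for } \triangleright gv\vdash\triangleright\Box gv.
\end{array}$$

The configurations form a regular set and the steps are local. So the codes form an effectively regular set over a finite alphabet of tiles.

Take a DFA for the reversed codes in which every state lies on an accepting path. Let $O$ be its set of transitions and let $Y_o$ be the label of $o$. Put $o\to o'$ when $o'$ starts where $o$ ends. The root is the only transition leaving the initial state, labeled $[\triangleleft]$. This defines a linear PRS $\mathbf P_M$, with language $L_M$.

The stacks correspond bijectively to the nonempty suffixes of codes, and $C(\alpha)$ is the product of the tiles in that suffix. A stack is *full* if it corresponds to an entire code, and *partial* otherwise. A full stack has no extension, because only the first tile of a code contains $\triangleright$.

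Each step $c\vdash c'$ thus has four full stacks $\alpha_{ij}$. For both kinds of step,

$$C(\alpha_{ij})=F_i\cup F'_j,\tag{3}$$

where $F_0,F_1$ partition the copies of $c$, and $F'_0,F'_1$ partition the copies of $c'$.

A word of $L_M$ describes at most one step. It is the table that will assemble steps into computations.

## 5 Sound Hypotheses Contain Computations

Given a table for $L_M$, call a stack $\alpha$ *visible* if its row is nonempty. Since $E$ is suffix-closed, this is equivalent to $E\cap C(\alpha)\ne\emptyset$. The visible stacks form a finite prefix-closed set $V$.

**Lemma 2.** *Let $H$ be a hypothesis for $L_M$. Suppose that every word of $L(H)\setminus L_M$ begins with an invisible stack, as is the case when $H$ is sound. Then $L(H)=K(V)$, and the visible stacks lie in $S$ and have pairwise different rows.*

The proof is in Appendix A. The next lemma is the reason for giving each letter two copies.

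**Lemma 3.** *Let $H$ be a sound hypothesis for $L_M$ and let $c$ be a configuration. Either every step in the orbit of $c$ has a visible stack, or none has. In the first case the number of states of $H$ is at least the size of the orbit, which is therefore finite.*

*Proof.* Consider a step $d\vdash d'$, and suppose that $E$ contains a copy of $d$, say in $F_i$. By (3), both $\alpha_{i0}$ and $\alpha_{i1}$ are visible. They have no extensions, so their rows are $E\cap(F_i\cup F'_0)$ and $E\cap(F_i\cup F'_1)$. These rows differ by Lemma 2. Hence $E$ contains a copy of $d'$. The converse is symmetric.

Thus three conditions are equivalent: $E$ contains a copy of $d$; $E$ contains a copy of $d'$; the step has a visible stack. Following the orbit gives the first assertion.

Now let $c=c_1\vdash\cdots\vdash c_m$ be distinct configurations. By (3), a full stack determines the unordered pair of configurations of its step. So these $m-1$ steps supply $m-1$ different visible stacks, and hence $m-1$ states with nonempty rows. The empty row of $\triangleleft\in\bar S$ is one more state. ∎

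When orbits are finite, a suitable teacher does lead $L^*$ to sound hypotheses.

**Lemma 4.** *Let $\beta_1,\beta_2,\dots$ be a finite or infinite list of stacks. Suppose that each is partial or belongs to a step from a configuration with a finite orbit. Then some run of $L^*$ on $L_M$ outputs, among others, sound hypotheses $H_1,H_2,\dots$ with $L(H_1)\subseteq L(H_2)\subseteq\cdots$ and $\beta_kC(\beta_k)\subseteq L(H_k)$.*

The proof is in Appendix B.

**Theorem 2.** *From a Turing machine $\varphi$ one can compute a linear PRS $\mathbf P$, and from each binary input $x$ a word $z_x\in L(\mathbf P)$ of length $2|x|+10$, with the following properties.*

1. *Every nonempty sound hypothesis for $L(\mathbf P)$ is equivalent to a DFA generated by $\mathbf P$.*
2. *If $\varphi$ does not halt on $x$, no sound hypothesis accepts $z_x$.*
3. *If $\varphi$ halts on $x$ after $\tau$ steps, some run of $L^*$ outputs a sound hypothesis accepting $z_x$. Every sound hypothesis accepting $z_x$ has more than $\tau$ states. In every run that outputs one, some two consecutive sound hypotheses are at least $\tau$ rule applications of $\mathbf P$ apart.*
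4. *If $\varphi$ halts on every input, some run of $L^*$ has a subsequence of sound hypotheses whose languages increase and have union $L(\mathbf P)$.*

*Proof.* Let $M$ come from Lemma 1, and let $\mathbf P=\mathbf P_M$. Choose a full stack $\alpha$ of the step from $c_x$, and a word $z_x\in\alpha C(\alpha)$. This step is a substitution, so $|z_x|=2|c_x|$.

Lemma 2 gives item 1. It also shows that $\alpha$ is visible whenever a sound hypothesis accepts $z_x$. Lemmas 1 and 3 then give item 2 and the bound on states in item 3. Lemma 4, applied to $\alpha$, gives the run in item 3. Applied to a list of all stacks, it gives item 4.

It remains to count rule applications. The first hypothesis of any run is empty and has no visible stacks. Consider the first sound hypothesis in which a step in the orbit of $c_x$ has a visible stack. By Lemma 3 and its proof, at least $\tau$ stacks of such steps are visible. The preceding sound hypothesis has none of them. So the two hypotheses accept $K(V')$ and $K(V)$ with $|V'\setminus V|\ge\tau$. ∎

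**Corollary 1.**

1. *There is a linear PRS, with language $L$, for which it is undecidable whether $\kappa_L(z)<\infty$. The finite values of $\kappa_L(z)$ have no computable bound in terms of $|z|$.*
2. *As $\mathbf P$ ranges over the linear PRSs, the finite values of $\kappa_{L(\mathbf P)}(z)$ with $|z|=10$ have no computable bound in terms of the size of $\mathbf P$.*
3. *For every computable $f$ there is a linear PRS whose language $L$ is covered by the sound hypotheses of one run, although $\kappa_L(z)>f(|z|)$ for infinitely many $z$.*
4. *It is $\Pi^0_2$-complete to decide, given a linear PRS, whether every word of its language is accepted by some sound hypothesis.*

*Proof.* For item 1, take $\varphi$ universal. For item 2, fix $x=\varepsilon$ and vary $\varphi$. In both cases a computable bound would bound halting times and so decide the halting problem. For item 3, take a total $\varphi$ that runs for at least $f(2|x|+10)$ steps.

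For item 4, Theorem 2 gives a reduction from totality, which is $\Pi^0_2$-complete. The problem lies in $\Pi^0_2$ because tables can be enumerated, and inclusion of a regular language in a deterministic context-free language is decidable. ∎

Item 2 is a lower bound on slow initiation. Once the hypotheses are correct on words of length ten, they can be forced to remain unsound until their size exceeds any prescribed computable function of the size of the PRS.

## 6 Languages That Admit Sound Hypotheses

In the constructions above, one word can complete two prefixes with different residuals. In a Dyck language this cannot happen, with or without neutral letters. For regular languages, this disjointness of residuals is Angluin's zero-reversibility [2].

**Theorem 3.** *Suppose that distinct residuals of $L$ are disjoint, and that some letter begins no word of $L$. Then $\kappa_L(z)\le|z|+2$ for all $z\in L$. Moreover, in every run, once $S$ contains a word with empty residual, all hypotheses are sound and their languages increase.*

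This accounts for the behavior observed on Dyck languages in [12, 14]. For visibly pushdown languages [1] residuals may overlap, but a completion of a well-matched word still determines the depth at which it starts. This is enough to stop the process of Section 5 after exponentially many states.

**Theorem 4.** *Let $L$ be a visibly pushdown language of well-matched words, over an alphabet with at least one return letter. Then $\kappa_L(z)\le2^{O(|z|+1)}$, with a constant depending on $L$. Conversely, some linear PRS has a language $L$ of this kind with words $z_n$ of length $2n+O(1)$ such that $\kappa_L(z_n)\ge2^n$.*

Both proofs are in Appendix D.

## 7 Related work

**Extracting grammars from RNNs.** The closest work is [14], from which we take pattern rule sets and the question studied here. Its inference theorem starts from a sequence that a PRS generates. Our results do not contradict that theorem, but limit when $L^*$ can provide its input. Barbot et al. [4] take another route, extracting visibly pushdown grammars through tree automata learning.

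**Learning from bounded fragments.** Neider and Löding [9] and Bruyère, Pérez and Staquet [5] learn one-counter automata by finding repetition in a finite fragment of an infinite automaton. Their learners know the counter value and explicitly truncate the target. We borrow this truncation for the upper bound in Theorem 4. Theorem 1 shows what can happen when the untruncated target is queried.

**Intermediate hypotheses.** Smetsers et al. [11] show that a later hypothesis for a finite-state target can be worse than an earlier one. Ye et al. [13] study $L^*$ with noisy targets. Requiring increasing hypotheses is known in inductive inference as strong monotonicity [15]. Our lower bounds differ in applying to every table for a fixed, noise-free target.

**Encoding computations.** Obtaining undecidability and non-computable size bounds from context-free encodings of computations goes back to Hartmanis [6] and to Meyer and Fischer [8]. In those encodings a word holds a whole computation. Here a computation is spread over the columns of a table.

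## 8 Future Directions

Our lower bounds use the suffix-closure of $E$, and the fact that every column is tested against every row. They do not cover the Rivest–Schapire variant [10] or learners based on discrimination trees. It would be useful to know whether those learners are better sources of DFA sequences for PRS inference.

Our results also leave room for algorithms that read rules from unsound hypotheses. The loop in Theorem 1 occurs at the deepest level of the automaton. This suggests discarding part of each hypothesis, instead of discarding rare patterns or whole hypotheses.

## A The Structure of Sound Hypotheses

For a nonempty prefix $t$ of a word of $L_M$, its *tail* is $D(t)=t^{-1}L_M\cap\Gamma^*$. Such a word has the form $t=\beta w$ with $\beta$ a stack and $w\in\Gamma^*$. Then $D(t)=w^{-1}C(\beta)$, which is finite.

**Lemma 5.**

1. *No tail is properly contained in another.*
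2. *If a tail $D$ meets a suffix-closed set $E$, then so does every nonempty $\sigma^{-1}D$ with $\sigma\in\Gamma$.*
3. *If $D(t)=C(\alpha)$ for a stack $\alpha$, then $t$ begins with $\alpha$.*

*Proof.* A *box* is a set $X_k\cdots X_1\triangleleft$ with $k\ge0$, where each $X_i$ consists of two superscripted letters. A *fork* is a set $g^iB\cup\Box^j[g]B$, where $B$ is a box. By inspection of the codes, each tail is $\{\varepsilon\}$, a box, a fork, or a box or fork preceded by $\triangleright$.

*Item 1.* Only $\{\varepsilon\}$ contains the empty word. A tail that begins with $\triangleright$ is disjoint from one that does not. So it suffices to compare boxes and forks.

Two boxes that meet have the same word length and hence the same cardinality, so neither properly contains the other. A fork has words of two lengths, so it lies in no box. The words of any one length in a fork have the same first letter, which is not $\triangleleft$, so a fork contains no box. Finally, an inclusion between forks forces equal $i$, equal $j$, and an inclusion between their boxes.

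*Item 2.* If $D$ is not a fork, all its nonempty quotients by a letter coincide. Deleting the first letter of a word of $D\cap E$ gives the claim. A fork has the quotients $B$ and $[g]B$, and each of its words has a suffix in each of them.

*Item 3.* Write $t=\beta w$. If $w$ ends strictly inside the first tile of an insertion code, then $D(t)$ is a fork or a box beginning with $[g]$. Neither is of the form $C(\alpha)$: a partial stack has a box as its closing set, and by (M2) no code contains the tile $[g]$. Also $C(\alpha)\ne\{\varepsilon\}$.

In the remaining case, $D(t)=C(\beta')$ for a stack $\beta'$ that is a prefix of $\beta$. A closing set determines its sequence of tiles, and hence its stack. So $\beta'=\alpha$. ∎

**Proof of Lemma 2.**

*Step 1: the empty row accepts nothing.* The word $\triangleleft\in\bar S$ has the empty row. A word beginning with $\triangleleft$ is outside $L_M$ and begins with no stack, so $H$ rejects it. Hence no word is accepted from the state $\emptyset$. By (1), if $t\in\bar S$ has a nonempty row, then so do all its prefixes.

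Call $t\in\bar S$ *active* if $t\ne\varepsilon$ and its row is nonempty. Then $t=\beta w$ with $\beta$ visible and $w\in\Gamma^*$, and $D(t)$ meets $E$. Put $H_\Gamma(t)=H(t)\cap\Gamma^*$. No word of $t\Gamma^*$ begins with an invisible stack, so

$$\emptyset\ne D(t)\cap E\subseteq H_\Gamma(t)\subseteq D(t).$$

*Step 2: $H_\Gamma(t)=D(t)$ for every active $t$.* We use induction on the length of a longest word of $H_\Gamma(t)$. Choose $s\in S$ with the same row as $t$. It is active, since $\mathrm{row}(\varepsilon)$ contains no word of $\Gamma^*$. We claim that $D(s)\subseteq H_\Gamma(s)$.

If $D(s)=\{\varepsilon\}$, this follows from (1). Otherwise $\varepsilon\notin D(s)$. Consider any $\sigma\in\Gamma$ with $\sigma^{-1}D(s)\ne\emptyset$. By Lemma 5(2), the word $s\sigma\in\bar S$ is active. Since $\sigma H_\Gamma(s\sigma)\subseteq H_\Gamma(s)=H_\Gamma(t)$, the induction hypothesis applies and gives $H_\Gamma(s\sigma)=\sigma^{-1}D(s)$. This proves the claim. Therefore

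$$D(s)\subseteq H_\Gamma(s)=H_\Gamma(t)\subseteq D(t),$$

and Lemma 5(1) makes these sets equal. In particular, active words with equal rows have equal tails.

*Step 3: visible stacks lie in $S$.* We use induction on the length of $\alpha\in V$. Its longest proper prefix is empty or visible, so $\alpha\in\bar S$, and $\alpha$ is active. A word $s\in S$ with the same row has tail $C(\alpha)$ by Step 2. By Lemma 5(3), $s$ begins with $\alpha$. Hence $\alpha\in S$.

Distinct stacks have distinct closing sets. So Step 2 also shows that distinct visible stacks have distinct rows.

*Step 4: $L(H)=K(V)$.* Steps 2 and 3 give $K(V)\subseteq L(H)$. Suppose a word begins with an invisible stack. The shortest such stack lies in $\bar S$ by Step 3, and its row is empty. So $H$ rejects the word by Step 1. By assumption, every other word accepted by $H$ lies in $L_M$, and hence in $K(V)$. ∎

## B A Teacher That Reaches Sound Hypotheses

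Call a set $W$ of stacks *saturated* if $\beta\in W$ whenever, for some $\alpha\in W$, a word of $C(\alpha)$ has a suffix in $C(\beta)$. Saturated sets are prefix-closed, and unions of saturated sets are saturated.

**Proof of Lemma 4.**

*Step 1: each $\beta_k$ lies in a finite saturated set.* The closing words of a partial stack $\alpha$ have length $|\alpha|$ and do not contain $\triangleright$. So for every $\ell$, the partial stacks of length at most $\ell$ form a saturated set. This settles partial stacks.

Now let $c$ have a finite orbit, and let $\ell$ be the greatest length of a configuration in it. Let $Z$ be the set of configurations whose orbits meet that of $c$. By (M1), $Z$ is closed under successors and predecessors. Steps never shorten a configuration, so the members of $Z$ have length at most $\ell$.

Let $W$ consist of the partial stacks of length at most $\ell$ and the full stacks of the steps within $Z$. Suppose that a word of $C(\alpha)$, with $\alpha\in W$, has a suffix in $C(\beta)$. If $\beta$ is partial, then $|\beta|\le\ell$. If $\beta$ is full, the suffix begins with $\triangleright$, so $\alpha$ is full and the suffix is the whole word. By (3), the steps of $\alpha$ and $\beta$ then share a configuration. In both cases $\beta\in W$, so $W$ is saturated.

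Taking unions, we obtain finite saturated sets $W_1\subseteq W_2\subseteq\cdots$ with $\beta_k\in W_k$.

*Step 2: the teacher.* The teacher works in phases. In phase $k$, put $W=W_k$ and $K=K(W)$. Call a word *outside* if it begins with a stack not in $W$. On all other words, $L_M$ and $K$ agree. As long as the current hypothesis misclassifies a word that is not outside, the teacher returns such a word. When there is none, the phase ends.

We show that the following invariant holds throughout:

> No word of $S$ is outside, and every word of $E$ is a suffix of a word of $K$.

It holds initially, and it survives enlarging $W$. It has two consequences.

First, $V\subseteq W$. A word of $E\cap C(\beta)$ lies in $\Gamma^*$ and is a suffix of a word of $K$. It is therefore a suffix of a closing word of some $\alpha\in W$, and saturation gives $\beta\in W$.

Second, the table has the same entries for $K$ as for $L_M$. Suppose that $te\in\beta C(\beta)$ with $t\in\bar S$ and $e\in E$. If $\beta$ is a proper prefix of $t$, then $\beta\in S$, so $\beta\in W$. Otherwise $e$ has a suffix in $C(\beta)$, so $\beta\in V\subseteq W$. In both cases $te\in K$.

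We now check each kind of step.

- A counterexample is not outside, and neither are its prefixes.
- A consistency step adds a word $\sigma e$ such that $s\sigma e\in L_M$ for some $s\in S$. This word is a table entry, so it lies in $K$.
- Suppose that a closure step added an outside word $t$. Its proper prefixes are not outside, so $t$ is itself a stack not in $W$, and its row is empty. Since the root is in $W$, we have $|t|\ge2$. But the shorter word $\triangleleft$ has the same row, so $L^*$ would not have chosen $t$.

*Step 3: each phase ends with a sound hypothesis.* Up to any moment of phase $k$, the run is also a run of $L^*$ on the regular language $K$. So the phase ends, with a hypothesis $H_k$ that is correct on all words that are not outside. In particular, $K\subseteq L(H_k)$.

Every word of $L(H_k)\setminus L_M$ is outside, and hence begins with an invisible stack. Lemma 2 gives $L(H_k)=K(V)\subseteq K$. Thus $L(H_k)=K(W_k)$. ∎

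## C Simulating a Turing Machine

**Proof of Lemma 1.** We may assume that $\varphi$ has one tape, infinite to the left, and that it counts its steps on that tape. A non-halting run then uses unboundedly many cells. These changes do not reduce the running time.

Define a machine $\Psi$ on a finite tape $\Box\,w\,\#$, with $w$ nonempty. Each cell of $w$ has a read-only input track and a work track. The machine $\Psi$ never changes the end cells or moves past them, but on $\Box$ it may *request a cell*. A blank cell is then inserted to the right of $\Box$, and $\Psi$ *restarts* on that cell in its initial state $q_0$.

On restarting, $\Psi$ takes as $x$ the maximal binary block at the right end of the input track. It resets the work track to $x$ and runs $\varphi$ there. It halts if $\varphi$ halts, and it requests a cell if $\varphi$ reaches $\Box$. A request does not change $x$.

If $\varphi$ halts on $x$, then after a restart $\Psi$ makes finitely many requests, performs the whole computation, and halts. Otherwise its tape grows forever. From an arbitrary configuration, $\Psi$ either reaches a restart or stays on a tape of fixed length. This gives the three assertions for $\Psi$.

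It remains to present $\Psi$ as a rewriting machine. Enclose the tape in $\triangleright$ and $\triangleleft$, and write the scanned cell as a letter $(q,s)$. Consider a move that writes $s'$, enters $q'$, and goes in direction $d$ onto a cell containing $r$. It becomes four substitutions:

1. $(q,s)$ becomes a *pending* letter $(q',s')_d$.
2. The neighbor $r$ to which the pending letter points becomes a *waiting* letter $(q',r)_?$.
3. A pending letter that points to a waiting letter becomes $s'$.
4. A waiting letter with no pending neighbor becomes $(q',r)$.

A request becomes three steps:

$$\triangleright(q,\Box)\,v\ \vdash\ \triangleright g\,v\ \vdash\ \triangleright\Box g\,v\ \vdash\ \triangleright\Box\,(q_0,\text{blank})\,v.$$

The last substitution requires $\Box$ as its left context.

The configurations are the encoded configurations of $\Psi$ together with the intermediate words above. They form a regular set, and (M1) and (M2) hold by inspection. Let $c_x$ encode the restart configuration in which $w$ is one blank cell followed by $x$. Its length is $|x|+5$. ∎

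## D Proofs for Section 6

**Proof of Theorem 3.** By disjointness, two words whose rows meet have the same residual.

Let $\sigma_0$ be a letter that begins no word of $L$. Let $S$ consist of $\sigma_0$ and the prefixes of $z$, and let $E$ consist of the suffixes of $z$. A word with a nonempty row has the residual of a prefix of $z$, and $\sigma_0$ is the only word of $S$ with the empty row. So the table is closed and consistent. Its hypothesis accepts $z$ and has at most $|z|+2$ states.

Now consider any closed and consistent table in which $S$ contains a word with empty residual, including the table just built. The state $\emptyset$ is a rejecting sink. By induction on $|u|$, a word $u$ leads to $\mathrm{row}(u)$ if all its prefixes have nonempty rows, and to the sink otherwise. The inductive step uses that a representative of a nonempty $\mathrm{row}(u)$ has the same residual as $u$. Hence

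$$L(H)=\{u\in L\mid\text{every prefix of }u\text{ has a nonempty row}\}.$$

This set is contained in $L$, and it can only grow as $E$ grows. ∎

**Proof of Theorem 4.** The *height* of a word is its number of calls minus its number of returns. Put $n=|z|$, and let $K$ consist of the words of $L$ all of whose prefixes have height at most $n$. The language $L$ has a deterministic visibly pushdown automaton [1]. Bounding its stack by $n$ gives a DFA for $K$ with $2^{O(n+1)}$ states.

Let $S$ consist of one return letter $\rho$ and a prefix-closed set of representatives of the nonempty residuals of $K$. For each pair of distinct residuals of $K$, choose a word that separates them. Let $E$ be the suffix closure of these words. As a table for $K$, this is closed and consistent, and its hypothesis is the minimal DFA of $K$.

It remains to see that the entries are the same for $L$. Let $te\in L$ with $t\in\bar S$ and $e\in E$. The proper prefixes of $t$ lie in $S\setminus\{\rho\}$, so they have height at most $n$. Every other prefix of $te$ is completed to a well-matched word by a suffix of $e$, which determines its height. That suffix is also a suffix of a word of $K$, so the height is at most $n$. Thus $te\in K$, which proves the upper bound.

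For the lower bound, take a machine that counts from $0$ to $2^n-1$ on $n$ cells and never requests a cell. Encode it as in Appendix C. There are no insertions, so every tile is a set of letters. Hence $L_M$ is a well-matched visibly pushdown language, with calls $O$ and returns $\Gamma$.

The starting configuration has length $n+O(1)$ and an orbit of size at least $2^n$. Choose $z_n\in\alpha C(\alpha)$, where $\alpha$ is a full stack of its first step. Lemmas 2 and 3 give $\kappa_{L_M}(z_n)\ge2^n$. ∎
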